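# A short proof of the fixed-grid asymptotics of the free-knot spline mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of Gervini's (2006) limit theorem for the free-knot spline estimator of the mean of a sample of curves. The grid and the number of knots are fixed, the spline order is at least three, and the observations have finite variance. The knots range over a compact set on which the design matrix has full rank. Consistency holds if the optimal knot vector is unique. Asymptotic normality holds if, in addition, that vector is an interior point and the population Hessian exists and is nonsingular. These conditions are explicit or implicit in the original theorem, and the mean need not be a spline. The proof writes the normal equations as an exact linear relation between the estimation error and the error of the sample mean. It uses no empirical processes, sample Hessians, preliminary rate of convergence or implicit function theorem.

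*Key words and phrases:* Carathéodory derivative; Functional data analysis; Minimum distance estimation; Misspecified models.

## 1 Introduction

When several noisy curves are recorded on a common grid, their mean can be estimated by a spline whose coefficients and knots are both fitted by least squares. Gervini (2006, Theorem 1) showed that, as the number of curves grows, this estimator converges to the best spline approximation of the mean and is asymptotically normal. His confidence bands rest on this result.

The original proof applies Theorems 5.7, 19.4 and 5.23 of van der Vaart (1998), followed by the delta method. It is brief because the work is done in those theorems. They involve a uniform law of large numbers by bracketing, maximal inequalities for empirical processes, and a separate proof of the $\sqrt n$ rate.

Two lighter routes are available in the literature. The first expands the gradient of the sample criterion by the mean value theorem, and then shows that the sample Hessian converges at the intermediate points (Jennrich (1969), White (1981), Newey and McFadden (1994, Theorem 3.1)). The second treats the estimator as a function of the sample moments. It constructs a smooth local solution of the normal equations by the implicit function theorem, identifies that solution with the global minimiser, and applies the delta method; see Shapiro (1983), and Leobacher and Steinicke (2021) for the geometric version. When the model may be misspecified, both routes use continuous second derivatives near the limit.

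The proof given here needs neither the sample Hessian nor a local solution. Since the estimator is already known to exist and to converge, it is enough to rearrange its normal equations as

$$
H(\hat{\boldsymbol\theta})(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)=M(\hat{\boldsymbol\theta})^\top(\bar{\mathbf x}-\boldsymbol\mu). \tag{1}
$$

Here $\hat{\boldsymbol\theta}$ is the estimator, $\boldsymbol\theta_0$ is its limit, and $\bar{\mathbf x}-\boldsymbol\mu$ is the error of the sample mean. The matrix functions $H$ and $M$ are non-random and continuous at $\boldsymbol\theta_0$, and there is no remainder term. The only probability required is the law of large numbers and the central limit theorem for $\bar{\mathbf x}$, together with Slutsky's lemma.

The ingredients are known. The consistency argument is the usual one by subsequences, as in Jennrich (1969). Linearising the population gradient, at a single point, is the idea of Huber (1967). His method needs a stochastic equicontinuity step, which is unnecessary here because the gradient is affine in the data. Writing an increment as a continuous slope times the increment of the argument is Carathéodory's form of the derivative (Kuhn (1991), Acosta and Delgado (1994)). Arora, Browne and Daners (2021) use it in a similar way to differentiate fixed points with respect to a parameter. The closest statistical argument we know is the proof for minimum distance estimators in Newey and McFadden (1994, Theorem 3.2). It also solves an exact linear equation, but it assumes that the model is correct. Our contribution is only to combine these ideas into a short proof that covers correct and misspecified models at once.

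Section 2 defines the estimator and Section 3 states the theorem. Section 4 shows that the interior-point condition, which the original statement leaves implicit, cannot be dropped. The proof is in the Appendix.

## 2 Free-knot spline estimation

Fix a grid $a=t_1<\dots<t_m=b$. The observations $\mathbf x_1,\mathbf x_2,\dots$ are independent copies of a random vector $\mathbf x\in\mathbb R^m$ with mean $\boldsymbol\mu=(\mu(t_1),\dots,\mu(t_m))^\top$ and finite, possibly singular, covariance matrix $\Sigma$. The average of the first $n$ observations is $\bar{\mathbf x}$.

Fix also an order $r\ge3$ and a number of knots $p\ge1$. Knots $a=\tau_0<\tau_1<\dots<\tau_p<\tau_{p+1}=b$ are represented by the coordinates of Jupp (1978),

$$
\kappa_i=\log\frac{\tau_{i+1}-\tau_i}{\tau_i-\tau_{i-1}},\qquad i=1,\dots,p .
$$

The map $(\tau_1,\dots,\tau_p)\mapsto\boldsymbol\kappa$ is a smooth bijection onto $\mathbb R^p$. Its inverse is smooth too, because the spacings $\tau_{i+1}-\tau_i$ are proportional to $\exp(\kappa_1+\dots+\kappa_i)$.

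Write $\boldsymbol\beta(t,\boldsymbol\kappa)\in\mathbb R^{r+p}$ for the B-splines of order $r$ with these knots, and $B(\boldsymbol\kappa)$ for the matrix with rows $\boldsymbol\beta(t_j,\boldsymbol\kappa)^\top$. For $\boldsymbol\theta=(\mathbf c,\boldsymbol\kappa)$ put

$$
g_t(\boldsymbol\theta)=\boldsymbol\beta(t,\boldsymbol\kappa)^\top\mathbf c,\qquad
F(\boldsymbol\theta)=B(\boldsymbol\kappa)\mathbf c,\qquad
f(\mathbf x;\boldsymbol\theta)=\tfrac12\|\mathbf x-F(\boldsymbol\theta)\|^2 .
$$

Let $\mathsf D$ denote differentiation in $\boldsymbol\theta$, and let $M(\boldsymbol\theta)=\mathsf DF(\boldsymbol\theta)$. The only property of splines that the proof uses is that $g_t$, and hence $F$, is continuously differentiable for $r\ge3$. This standard fact is verified at the end of the Appendix.

Let $K\subset\mathbb R^p$ be a compact set on which $B(\boldsymbol\kappa)$ has full column rank. Then

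$$
C(\boldsymbol\kappa)=\{B(\boldsymbol\kappa)^\top B(\boldsymbol\kappa)\}^{-1}B(\boldsymbol\kappa)^\top
\quad\text{and}\quad
P(\boldsymbol\kappa)=B(\boldsymbol\kappa)C(\boldsymbol\kappa)
$$

are continuous on $K$. The estimator $\hat{\boldsymbol\theta}=(\hat{\mathbf c},\hat{\boldsymbol\kappa})$ is any measurable choice of minimiser of $\sum_{i=1}^n f(\mathbf x_i;\boldsymbol\theta)$ over $\Theta=\mathbb R^{r+p}\times K$, and $\hat\mu(t)=g_t(\hat{\boldsymbol\theta})$. Since

$$
\sum_{i=1}^n f(\mathbf x_i;\boldsymbol\theta)=n f(\bar{\mathbf x};\boldsymbol\theta)+\tfrac12\sum_{i=1}^n\|\mathbf x_i-\bar{\mathbf x}\|^2,
$$

the estimator minimises $f(\bar{\mathbf x};\cdot)$ over $\Theta$. Equivalently,

$$
\hat{\boldsymbol\kappa}\in\operatorname*{argmin}_{\boldsymbol\kappa\in K}\|\bar{\mathbf x}-P(\boldsymbol\kappa)\bar{\mathbf x}\|,
\qquad \hat{\mathbf c}=C(\hat{\boldsymbol\kappa})\bar{\mathbf x}. \tag{2}
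$$

A minimiser exists by compactness. It need not be unique.

## 3 Asymptotics and inference

All limits are taken as $n\to\infty$, with $m$, $r$, $p$ and $K$ fixed.

**Theorem 1** (Gervini, 2006). *In the setting of Section 2, suppose that $\|\boldsymbol\mu-P(\boldsymbol\kappa)\boldsymbol\mu\|^2$ has a unique minimiser $\boldsymbol\kappa_0$ in $K$. Put $\mathbf c_0=C(\boldsymbol\kappa_0)\boldsymbol\mu$ and $\boldsymbol\theta_0=(\mathbf c_0,\boldsymbol\kappa_0)$. Then:*

1. *$\hat{\boldsymbol\kappa}\to\boldsymbol\kappa_0$ and $\hat{\mathbf c}\to\mathbf c_0$ almost surely, and hence in probability.*

*Suppose also that $\boldsymbol\kappa_0$ is interior to $K$, and that $H_0=\mathsf D^2f(\boldsymbol\mu;\boldsymbol\theta_0)$ exists and is nonsingular. Then:*

2. *With $M_0=M(\boldsymbol\theta_0)$ and $D_0=\mathrm E\{\mathsf Df(\mathbf x;\boldsymbol\theta_0)^\top\mathsf Df(\mathbf x;\boldsymbol\theta_0)\}$, we have $D_0=M_0^\top\Sigma M_0$ and*
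$$
\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{D}\mathcal N(0,H_0^{-1}D_0H_0^{-1}).
$$

3. *For every $t\in[a,b]$, with $\tilde\mu_0(t)=g_t(\boldsymbol\theta_0)$,*
$$
\sqrt n\{\hat\mu(t)-\tilde\mu_0(t)\}\xrightarrow{D}\mathcal N\big(0,\ \mathsf Dg_t(\boldsymbol\theta_0)H_0^{-1}D_0H_0^{-1}\mathsf Dg_t(\boldsymbol\theta_0)^\top\big).
$$

This statement spells out three conditions that are implicit in the original. Full rank of $B(\boldsymbol\kappa)$ is needed to define $P(\boldsymbol\kappa)$, and nonsingularity of $H_0$ is needed to define the limiting covariance. The interior-point condition enters the original proof through Theorem 5.23 of van der Vaart (1998), and part 2 is false without it (Section 4).

Gervini defines $H_0$ as $\mathrm E\{\mathsf D^2f(\mathbf x;\boldsymbol\theta_0)\}$. Whenever that matrix is defined, $\mathsf D^2f(\boldsymbol\mu;\boldsymbol\theta_0)$ exists and equals it (see the Appendix), so our definition loses no generality. Both always exist when $r\ge4$.

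If the model is correct on the grid, meaning that $\boldsymbol\mu=F(\boldsymbol\theta_0)$, then continuity of $M$ gives

$$
\mathsf Df(\boldsymbol\mu;\boldsymbol\theta)^\top=M(\boldsymbol\theta)^\top\{F(\boldsymbol\theta)-F(\boldsymbol\theta_0)\}
=M_0^\top M_0(\boldsymbol\theta-\boldsymbol\theta_0)+o(\|\boldsymbol\theta-\boldsymbol\theta_0\|).
$$

So in this case $H_0$ exists for every $r\ge3$ and equals $M_0^\top M_0$. This includes quadratic splines with a knot at a grid point, where $F$ need not be twice differentiable. The variance in part 3 is then consistently estimated by substituting $\hat{\boldsymbol\theta}$ for $\boldsymbol\theta_0$ in $M_0$ and $\mathsf Dg_t(\boldsymbol\theta_0)$, and the sample covariance matrix for $\Sigma$. Gervini's Theorem 2, on a model-based estimator of $\Sigma$, is a separate result and is not treated here.

## 4 Example: An optimal knot on the boundary

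Take $[a,b]=[0,1]$, $r=4$, $p=1$ and $t_j=(j-1)/11$ for $j=1,\dots,12$. Require both knot spacings to be at least $1/3$, so that the knot $\tau$ lies in $[1/3,2/3]$ and $K=[-\log2,\log2]$. Let $\mu(t)=(1/3-t)_+^3$ and $\Sigma=I_{12}$.

The splines in the model are the functions $q(t)+d(\tau-t)_+^3$, where $q$ is a polynomial of degree at most three. Four grid points lie above $2/3$ and four lie below $1/3$, so the grid values determine the two polynomials $q(t)$ and $d(\tau-t)^3$. They therefore determine $d$, and also $\tau$ if $d\neq0$. Thus $B(\kappa)$ has full rank on $K$, and $\kappa_0=\log2$ is the unique minimiser.

By (6) in the Appendix, $(q,d,\tau)$ is a smooth reparametrisation of $\boldsymbol\theta$ with smooth inverse. In these coordinates, the columns of the Jacobian of $F$ at the optimum are the grid values of

$$
1,\quad t,\quad t^2,\quad t^3,\quad (1/3-t)_+^3,\quad 3(1/3-t)_+^2 .
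$$

The same eight grid points show that these columns are linearly independent. Hence $H_0=D_0=M_0^\top M_0$ is positive definite, and every hypothesis of Theorem 1 holds except the interior-point condition. Part 2 would give $\sqrt n(\hat\kappa-\kappa_0)$ a centred normal limit with positive variance. This is impossible, because $\hat\kappa\le\kappa_0$ for every sample.

## A Appendix: Asymptotics

We use the definition of the derivative in Carathéodory's form. If a function $u$ is differentiable at $\boldsymbol\theta_0$, then

$$
u(\boldsymbol\theta)-u(\boldsymbol\theta_0)=U(\boldsymbol\theta)(\boldsymbol\theta-\boldsymbol\theta_0), \tag{3}
$$

where $U$ is continuous at $\boldsymbol\theta_0$ and $U(\boldsymbol\theta_0)=\mathsf Du(\boldsymbol\theta_0)$. Indeed, for $\mathbf h=\boldsymbol\theta-\boldsymbol\theta_0\ne0$ take

$$
U(\boldsymbol\theta)=\mathsf Du(\boldsymbol\theta_0)+\{u(\boldsymbol\theta)-u(\boldsymbol\theta_0)-\mathsf Du(\boldsymbol\theta_0)\mathbf h\}\,\mathbf h^\top/\|\mathbf h\|^2,
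$$

and note that the term in braces is $o(\|\mathbf h\|)$.

**Proof of Theorem 1:** *Part 1.* By the strong law of large numbers, $\bar{\mathbf x}\to\boldsymbol\mu$ almost surely. Fix an outcome for which this holds. By (2),

$$
\|\bar{\mathbf x}-P(\hat{\boldsymbol\kappa})\bar{\mathbf x}\|\le\|\bar{\mathbf x}-P(\boldsymbol\kappa_0)\bar{\mathbf x}\| .
$$

Since $P$ is continuous, every subsequential limit $\boldsymbol\kappa^*\in K$ of $\hat{\boldsymbol\kappa}$ satisfies $\|\boldsymbol\mu-P(\boldsymbol\kappa^*)\boldsymbol\mu\|\le\|\boldsymbol\mu-P(\boldsymbol\kappa_0)\boldsymbol\mu\|$, so $\boldsymbol\kappa^*=\boldsymbol\kappa_0$ by uniqueness. As $K$ is compact, $\hat{\boldsymbol\kappa}\to\boldsymbol\kappa_0$. It follows that $\hat{\mathbf c}=C(\hat{\boldsymbol\kappa})\bar{\mathbf x}\to\mathbf c_0$.

*Part 2.* Put $S(\boldsymbol\theta)=\mathsf Df(\boldsymbol\mu;\boldsymbol\theta)^\top$. For every $\mathbf y\in\mathbb R^m$,

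$$
\mathsf Df(\mathbf y;\boldsymbol\theta)^\top=M(\boldsymbol\theta)^\top\{F(\boldsymbol\theta)-\mathbf y\}
=S(\boldsymbol\theta)-M(\boldsymbol\theta)^\top(\mathbf y-\boldsymbol\mu). \tag{4}
$$

The point $\boldsymbol\theta_0$ is an interior minimiser of $f(\boldsymbol\mu;\cdot)$ on $\Theta$, so $S(\boldsymbol\theta_0)=0$. Hence (4) gives $\mathsf Df(\mathbf x;\boldsymbol\theta_0)^\top=-M_0^\top(\mathbf x-\boldsymbol\mu)$, and $D_0=M_0^\top\Sigma M_0$. Moreover, (3) gives $S(\boldsymbol\theta)=H(\boldsymbol\theta)(\boldsymbol\theta-\boldsymbol\theta_0)$, with $H$ continuous at $\boldsymbol\theta_0$ and $H(\boldsymbol\theta_0)=H_0$.

By part 1, $H(\hat{\boldsymbol\theta})\to H_0$ and $M(\hat{\boldsymbol\theta})\to M_0$ almost surely. Also, with probability tending to one, $\hat{\boldsymbol\theta}$ is interior to $\Theta$ and $H(\hat{\boldsymbol\theta})$ is nonsingular. On that event $\mathsf Df(\bar{\mathbf x};\hat{\boldsymbol\theta})=0$, which by (4) is equation (1). Therefore, on the same event,

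$$
\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)=H(\hat{\boldsymbol\theta})^{-1}M(\hat{\boldsymbol\theta})^\top\sqrt n(\bar{\mathbf x}-\boldsymbol\mu). \tag{5}
$$

By the central limit theorem, $\sqrt n(\bar{\mathbf x}-\boldsymbol\mu)\xrightarrow{D}\mathbf Z\sim\mathcal N(0,\Sigma)$. Slutsky's lemma and (5) give $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{D}H_0^{-1}M_0^\top\mathbf Z$. The second differential $H_0$ is symmetric, so this limit has covariance $H_0^{-1}D_0H_0^{-1}$.

*Part 3.* Applying (3) to $u=g_t$ gives

$$
\sqrt n\{\hat\mu(t)-\tilde\mu_0(t)\}=U(\hat{\boldsymbol\theta})\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0),
$$

where $U(\hat{\boldsymbol\theta})\to\mathsf Dg_t(\boldsymbol\theta_0)$ almost surely. The claim follows from part 2 and Slutsky's lemma. ■

It remains to verify two facts quoted in Sections 2 and 3.

*The two definitions of $H_0$.* Let $L$ be the set of $\mathbf y\in\mathbb R^m$ for which $\mathsf Df(\mathbf y;\cdot)$ is differentiable at $\boldsymbol\theta_0$. By (4), $\mathsf Df(\mathbf y;\boldsymbol\theta)$ is affine in $\mathbf y$. So $L$ is an affine subspace, possibly empty, and $\mathbf y\mapsto\mathsf D^2f(\mathbf y;\boldsymbol\theta_0)$ is affine on $L$. If $\mathrm E\{\mathsf D^2f(\mathbf x;\boldsymbol\theta_0)\}$ is defined, then $\mathbf x\in L$ almost surely. Consequently $\boldsymbol\mu\in L$ and $\mathrm E\{\mathsf D^2f(\mathbf x;\boldsymbol\theta_0)\}=\mathsf D^2f(\boldsymbol\mu;\boldsymbol\theta_0)$.

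*Smoothness in the knots.* Let $s_1\le\dots\le s_{2r+p}$ consist of $\tau_1,\dots,\tau_p$ and $r$ copies of each of $a$ and $b$. By definition (Schumaker, 1981), the $j$th B-spline at $t\in(a,b)$ is $s_{j+r}-s_j$ times the divided difference of $s\mapsto(s-t)_+^{r-1}$ at $s_j,\dots,s_{j+r}$.

This function of $s$ vanishes near $a$ and equals $(s-t)^{r-1}$ near $b$, and the interior knots are simple. The divided difference is therefore a linear combination of $1,t,\dots,t^{r-1}$ and the terms $(\tau_k-t)_+^{r-1}$. Its coefficients are rational functions of the knots, whose denominators are products of differences of distinct knots. Thus

$$
\boldsymbol\beta(t,\boldsymbol\kappa)=R(\boldsymbol\kappa)\big(1,t,\dots,t^{r-1},(\tau_1-t)_+^{r-1},\dots,(\tau_p-t)_+^{r-1}\big)^\top, \tag{6}
$$

where the square matrix $R(\boldsymbol\kappa)$ is infinitely differentiable in $\boldsymbol\kappa$. It is invertible because the B-splines are linearly independent. The identity extends to $t=a$ and $t=b$ by continuity. Since $v\mapsto v_+^{r-1}$ has $r-2$ continuous derivatives, so do $g_t$ and $F$. In particular, they are continuously differentiable for $r\ge3$, and twice continuously differentiable for $r\ge4$.
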